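# Change-Point Localization in Trace Regression: Optimal Rates for Every Spectrum and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a single change in the coefficient matrix of a trace regression model can be located. For an $m_1\times m_2$ jump of rank $r$ and signal energy $E$, the bound of Shi, Wang and Zou (2024) has order $r(m_1+m_2)/E$. We propose a spectrally weighted scan for multivariate regression and compressed sensing. It attains the minimax error for every list of singular values of the jump, up to constant factors in the error and in the size of the jump. The factor $r(m_1+m_2)$ disappears in the range where the earlier bound is informative, and consistency needs only $E\gg\sqrt{m_1m_2}$, whatever the rank. For isotropic multivariate regression with Gaussian noise, we also show that the minimax error over jumps of rank $r$ falls abruptly at one energy level, which we determine with its exact constant.

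**Keywords:** Change-point localization, low-rank matrices, minimax rates, non-asymptotic bounds, phase transition

## 1. Introduction

Matrix-valued regression coefficients describe how pollutants interact across monitoring sites, how assets respond to economic factors, and how a low-rank signal enters linear measurements. When such a mechanism changes, the time of the change is often the main object of interest. We consider $n$ observations from

$$
y_a=\mathfrak X_a(\Theta_0)\,\mathbf 1\{t_a\le\tau^\star\}+\mathfrak X_a(\Theta_1)\,\mathbf 1\{t_a>\tau^\star\}+w_a,\qquad a=1,\dots,n. \tag{1}
$$

Here $\mathfrak X_a$ is an observed linear map, $t_a\in[0,1]$ is an observed threshold variable and $w_a$ is noise. The matrices $\Theta_0,\Theta_1\in\mathbb R^{m_1\times m_2}$ and the change-point $\tau^\star\in\mathbb T=[\rho,1-\rho]$ are unknown, and $\rho\in(0,1/2)$ is fixed. We treat two designs.

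**Example 1 (Multivariate regression, MR)** *The response lies in $\mathbb R^{m_2}$, and $\mathfrak X_a(\Theta)=\Theta^\top x_a$ with $x_a\in\mathbb R^{m_1}$.*

**Example 2 (Compressed sensing, CS)** *The response is a scalar, and $\mathfrak X_a(\Theta)=\langle X_a,\Theta\rangle$ with $X_a\in\mathbb R^{m_1\times m_2}$.*

Let $\sigma$ be the noise level, and put

$$
\Delta=\Theta_1-\Theta_0,\qquad S=\frac{\sqrt n\,\Delta}{\sigma},\qquad E=\|S\|_F^2,\qquad m=m_1\wedge m_2,\qquad M=m_1\vee m_2 .
$$

Shi et al. (2024) minimize a nuclear norm penalized loss jointly over the matrices and the change-point. Their Theorem 7 bounds the error under general design conditions, and their Theorem 11 verifies those conditions in Example 1. For rank $r$, with the curvature given by their Proposition 22, the result is $|\widehat\tau-\tau^\star|\lesssim rM/E$. This is the relative squared error of estimating $\Delta$. We show that locating the change is much easier than estimating it, and we determine by how much.

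### 1.1 Our contributions

Let $z_1\ge\dots\ge z_m$ be the squared singular values of $S$. Define the *effective energy*

$$
\mathcal J(S)=\frac{E^2}{E+mM}+\sum_{j:\,z_j>\sqrt{mM}}\frac{z_j^2}{z_j+M}. \tag{2}
$$

On the side of methodology, we construct a scan whose weights come from one eigendecomposition. Its expected error is at most a constant times $\{1+\mathcal J(cS)\}^{-1}+n^{-1}$, and the error has exponential tails (Theorem 3). The scan uses no knowledge of the spectrum. In Example 1 it works under the distributional assumptions of Shi et al. (2024), with arbitrary $\Theta_0$ and $\Theta_1$. When $E\gtrsim rM$, the error is of order $1/E+1/n$.

On the side of theory, we prove a matching lower bound for each spectrum separately (Theorem 8). For jumps of rank $r$ in isotropic multivariate regression with Gaussian noise, we then establish a sharp threshold at

$$
\tau^\star(1-\tau^\star)\,E=r\sqrt{m_1m_2}
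$$

(Theorem 10). If $n\ge rm$, the minimax error falls from order $1/r^2$ to order $1/(rm)$ as the energy passes from $1-\epsilon$ to $1+\epsilon$ times this level.

Our results concern random designs. We make no claim under the abstract fixed-design conditions of Theorem 7 of Shi et al. (2024).

### 1.2 Related literature

The optimal localization error for a univariate mean has order $1/E$ (Verzelen et al., 2023). In sparse regression, Xu et al. (2024) sharpened rates of the type in Lee et al. (2016) to this order when the jump can be estimated. Wang and Samworth (2018) project the data on a direction learned from a separate sample. For networks, Wang et al. (2021) use products of independent contrasts and a low-rank refinement, which is nearly optimal above a rank-dependent signal level. Our scheme borrows these devices. Luo et al. (2026) obtain optimal rates in terms of the operator norm of a strong jump in a moment tensor.

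For weak unstructured jumps, Wang and Shao (2020) obtain a rate that corresponds to $mM/E^2$ in the mean model, and Cho and Li (2025) study a quadratic scan in regression. Enikeeva et al. (2023) and Li (2026) test for changes in low-rank autoregression and in multivariate regression, respectively. Pilliat et al. (2020) ask, for multivariate means, which localization regimes lie above the detection threshold. Formula (2) answers the corresponding question for matrix jumps.

The level $\sqrt{mM}$ is the spectral threshold of spiked random matrices (Baik et al., 2005; Benaych-Georges and Nadakuditi, 2012; Ben Arous et al., 2021). Cai and Zhang (2018) showed that it governs estimation of the singular subspace on the shorter side. Our lower bounds use second moment calculations in the tradition of Ingster and Suslina (2003) and Perry et al. (2018). Here the second moment is typically unbounded, and we convert its logarithm into a localization bound.

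### 1.3 Structure of the paper

Section 2 presents the scan and its error bounds. Section 3 gives the lower bounds and the sharp threshold, and Section 4 concludes. The theorems are proved in Appendix A and the lemmas in Appendix B. Appendix C lists standard tools.

### 1.4 Notations

We write $\rho_j(F)$ for the $j$th largest singular value of $F$, which is zero beyond the rank. The Frobenius, operator and nuclear norms are $\|F\|_F$, $\|F\|_{\rm op}$ and $\|F\|_*$, and $\langle F,N\rangle=\operatorname{tr}(F^\top N)$. For $A\in\mathbb R^{m\times m}$ and $N\in\mathbb R^{m_1\times m_2}$, multiplication on the shorter side is denoted by

$$
A[N]=AN\ \text{ if } m_1\le m_2,\qquad A[N]=NA\ \text{ otherwise}.
$$

A random array $W$ is $\mathrm{SG}(\nu^2)$ if $\mathbb E e^{\langle F,W\rangle}\le e^{\nu^2\|F\|_F^2/2}$ for all $F$. The sub-exponential norm is $\|\cdot\|_{\psi_1}$, and $[u]_0^1=(u\vee0)\wedge1$. In Example 1, $K_I=\sum_{a\in I}x_ax_a^\top$. Positive constants $c,C$ may change between lines. Unless stated otherwise, they depend only on $\rho$ and on the constants $\underline\sigma,\overline\sigma,\lambda$ introduced below.

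## 2. Localization by spectral weighting

### 2.1 Weighted scanning scheme

#### 2.1.1 Contrasts from the two ends

Relabel the data so that $t_1<\dots<t_n$, and let $k^\star=\#\{a:t_a\le\tau^\star\}$. With $\ell=\lfloor\rho n/10\rfloor$, divide the first $5\ell$ indices into blocks $\mathcal L_1,\dots,\mathcal L_5$ of size $\ell$. Divide the last $5\ell$ indices likewise into $\mathcal R_1,\dots,\mathcal R_5$. For a block $I$, set

$$
\widehat\Theta_I=K_I^{-1}\sum_{a\in I}x_ay_a^\top\quad\text{(MR)},\qquad\qquad
\widehat\Theta_I=\frac1\ell\sum_{a\in I}y_aX_a\quad\text{(CS)},
$$

using a pseudoinverse if $K_I$ is singular. The contrasts

$$
D_i=\frac{\sqrt n}{\sigma}\big(\widehat\Theta_{\mathcal R_i}-\widehat\Theta_{\mathcal L_i}\big),\qquad i=1,2,3,
$$

estimate $S$. If $m_1\le m_2$, let $G=SS^\top$ and $\widehat G=(D_1D_2^\top+D_2D_1^\top)/2$. Otherwise use the same formulas with $S,D_1,D_2$ transposed. Because $\widehat G$ multiplies independent contrasts, it needs no correction for the unknown noise covariance.

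#### 2.1.2 Penalized choice of weights

For a tuning constant $\lambda\ge1$, let $(\widehat\alpha,\widehat B)$ maximize

$$
\langle\alpha I+B,\widehat G\rangle-\lambda\big\{mM\alpha^2+M\|B\|_F^2+\sqrt{mM}\,\|B\|_*\big\} \tag{3}
$$

over $0\le\alpha\le1$ and $0\preceq B\preceq I$. If $\widehat G=\sum_j\widehat g_j\widehat u_j\widehat u_j^\top$ with decreasing eigenvalues, completing the squares gives

$$
\widehat\alpha=\Big[\frac{\operatorname{tr}\widehat G}{2\lambda mM}\Big]_0^1,\qquad
\widehat B=\sum_j\widehat b_j\widehat u_j\widehat u_j^\top,\qquad
\widehat b_j=\Big[\frac{\widehat g_j-\lambda\sqrt{mM}}{2\lambda M}\Big]_0^1 .
$$

The weight matrix is $\widehat A=\widehat\alpha I+\widehat B$. The term $\widehat B$ favors directions that stand out from the noise. The term $\widehat\alpha I$ collects the energy of the remaining directions.

#### 2.1.3 The scan

Let $\widetilde\Theta=\widehat\Theta_{\mathcal L_4}$ in MR and $\widetilde\Theta=0$ in CS. Given a weight $A$, form the direction $H=A[D_3]$ and the scores

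$$
\xi_a=\frac{\sqrt n}{\sigma}\big\langle\mathfrak X_a(H),\,y_a-\mathfrak X_a(\widetilde\Theta)\big\rangle .
$$

Let $\widehat\mu$ be the average score over $\mathcal L_5\cup\mathcal R_5$, and define

$$
\widehat k=\min\operatorname*{arg\,min}_{5\ell\le k\le n-5\ell}\ \sum_{5\ell<a\le k}(\xi_a-\widehat\mu),\qquad \widehat\tau=t_{\widehat k}. \tag{4}
$$

Our estimator is (4) with $A=\widehat A$. Multiplying $A$ by a positive number does not change (4).

### 2.2 Theoretical analysis

#### 2.2.1 Preview

The analysis has three parts.

- *Weights.* Lemma 1 shows that $\widehat A$ gives the scores a jump of order at least $\mathcal J(cS)$, with controlled fluctuations.
- *Scan.* Lemma 2 turns any such weight into a localization bound.
- *Main result.* Theorem 3 combines the two lemmas, and Corollary 4 treats exact and near low rank.

#### 2.2.2 Conditions

**Assumption 1 (Sampling and noise)** *The sequences $(\mathfrak X_a)$, $(w_a)$ and $(t_a)$ are i.i.d. and mutually independent. Moreover, $t_a\sim U(0,1)$ and $w_a$ is $\mathrm{SG}(\sigma^2)$.*

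**Assumption 2 (Design)** *For a sufficiently large $C_0=C_0(\rho,\underline\sigma,\overline\sigma)$, one of the following holds.*

- *(MR) The vector $x_a$ is $\mathrm{SG}(\overline\sigma^2)$, its covariance satisfies $\underline\sigma^2I\preceq\Sigma\preceq\overline\sigma^2I$, and $n\ge C_0m_1$.*
- *(CS) The matrix $X_a$ is $\mathrm{SG}(\overline\sigma^2)$ with identity covariance, $\|\Theta_0\|_F\vee\|\Theta_1\|_F\le\sigma$, and $n\ge C_0M$. In this case we put $\Sigma=I$ and $\underline\sigma=1$.*

For MR these are the distributional and sample size conditions of Theorem 11 of Shi et al. (2024), with centering and independence spelled out. Both covariances are unknown, and coordinates may be dependent. For CS, the norm bound can always be met by enlarging $\sigma$, and the enlarged value then enters the rate.

#### 2.2.3 Informative weights

Let $\Omega$ be the event that $5\ell\le k^\star\le n-5\ell$ and, in MR, that $K_I\succeq\ell\underline\sigma^2I/2$ for the eight blocks $\mathcal L_i,\mathcal R_i$ with $i\le4$. A binomial tail bound and Proposition 13(ii) give $\mathbb P(\Omega^c)\le Ce^{-cn}$. We write $\mathbb P'$ for probability conditional on all the $t_a$ and, in MR, on the covariates of these eight blocks. It is always evaluated on $\Omega$.

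For $0\preceq A\preceq2I$, the jump of the scores and their fluctuations are measured by

$$
\delta(A)=\langle\Sigma\,A[S],S\rangle,
$$

$$
v(A)=\sum_j\rho_j(A)z_j+M\|A\|_F^2+\min_{S=S'+S''}\big\{\|A\|_{\rm op}^2\|S'\|_F^2+\|A\|_F^2\|S''\|_{\rm op}^2\big\}.
$$

**Lemma 1 (Quality of the weights)** *Suppose Assumptions 1 and 2 hold, and $\lambda\ge\lambda_0$ for a sufficiently large $\lambda_0(\rho,\underline\sigma,\overline\sigma)$. Put $J=\mathcal J(S/(4\sqrt\lambda))$. With $\mathbb P'$-probability at least $1-Ce^{-c(J\wedge n)}$,*

$$
\delta(\widehat A)\ge cJ\qquad\text{and}\qquad v(\widehat A)\le C\delta(\widehat A).
$$

No gap between singular values is required, because the proof never estimates an individual singular vector.

**Lemma 2 (Accuracy of the scan)** *Suppose Assumptions 1 and 2 hold. Let $A$ be fixed, with $0\preceq A\preceq2I$ and $0<v(A)\le C_1\delta(A)$. Put $\gamma=(\delta(A)/n)\wedge1$. Then, with constants that also depend on $C_1$,*

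$$
\mathbb P'(|\widehat k-k^\star|\ge h)\le Ce^{-ch\gamma},\qquad 0<h\le n. \tag{5}
$$

#### 2.2.4 Error rates

**Theorem 3 (Localization for an arbitrary spectrum)** *Suppose Assumptions 1 and 2 hold and $\lambda\ge\lambda_0$. Put $J=\mathcal J(S/(4\sqrt\lambda))$. For every $\tau^\star\in\mathbb T$ and $u>0$,*

$$
\mathbb P(|\widehat\tau-\tau^\star|>u)\le Ce^{-cu(J\wedge n)}.
$$

*Consequently,*

$$
\mathbb E|\widehat\tau-\tau^\star|\le C\Big(\frac1{1+J}+\frac1n\Big).
$$

To compare this with earlier rates, write

$$
\psi(E,d)=1\wedge\Big(\frac1n+\frac1E+\frac d{E^2}\Big).
$$

**Corollary 4 (Exact and near low-rank jumps)** *In the setting of Theorem 3, let $\Delta\ne0$.*

*(i) We always have $\mathbb E|\widehat\tau-\tau^\star|\le C\psi(E,mM)$.*

*(ii) Suppose $\sum_j\rho_j(\Delta)^q\le R_q$ for some $q\in[0,1)$, with $0^0=0$. Put $r=(R_q/\|\Delta\|_F^q)^{2/(2-q)}$. If $E\ge Cr\sqrt{mM}$, then $\mathbb E|\widehat\tau-\tau^\star|\le C\psi(E,rM)$.*

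For $q=0$, the number $r$ is a bound on the rank. In this notation the bound of Shi et al. (2024) is $(rM/E)^{1-q/2}$, which is small only if $E\gg rM$. In that range Corollary 4 gives $1/E+1/n$. For fixed $\|\Delta\|_F/\sigma$, the rate $R_q(M/n)^{1-q/2}$ of their Theorem 11 thus becomes $1/n$. Table 1 summarizes the comparison.

**Table 1:** Localization rates, omitting the term $1/n$

| Model | Rate | Literature |
|---|---|---|
| Multivariate regression, rank $r$ | $rM/E$ | Shi et al. (2024) |
| Regression on $mM$ Gaussian covariates | $\sqrt{mM\log\log n}/E$ | Cho and Li (2025) |
| Mean of dimension $mM$, weak jump | $mM/E^2$ | Wang and Shao (2020) |
| MR and CS, rank $r$, $E\gtrsim r\sqrt{mM}$ | $1/E+rM/E^2$ | Corollary 4 |
| MR and CS, any spectrum | $1/\{1+\mathcal J(cS)\}$ | Theorem 3 |

Theorem 3 can be much stronger than Corollary 4. Take $m=M$, let $z_1$ be a large multiple of $m$, and let $z_j=m^{1/4}$ for $j\ge2$. For large $m$ only part (i) of the corollary applies, and it gives $m^{-1/2}$. The theorem gives $m^{-1}$.

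**Remark 5 (Matrix recovery)** *The known recovery rates (Negahban and Wainwright, 2011; Shi et al., 2024) are retained. Soft-threshold the singular values of $\widehat\Theta_{\mathcal L_4}$ and $\widehat\Theta_{\mathcal R_4}$ at $\lambda_n=C\sigma\sqrt{M/n}$, and call the results $\widehat\Theta_0$ and $\widehat\Theta_1$. If $\sum_j\rho_j(\Theta_s)^q\le R_q$, then with probability at least $1-Ce^{-c(M\wedge n)}$,*

$$
\|\widehat\Theta_s-\Theta_s\|_F^2\le CR_q\lambda_n^{2-q},\qquad \|\widehat\Theta_s-\Theta_s\|_*\le CR_q\lambda_n^{1-q}.
$$

## 3. Optimality and the sharp threshold

Throughout this section, Assumptions 1 and 2 hold together with the following one.

**Assumption 3 (Gaussian submodel)** *The noise is $N(0,\sigma^2I)$. In CS, the entries of $X_a$ are independent $N(0,1)$ variables.*

### 3.1 A lower bound for every spectrum

The first lemma limits what a short window around the change can reveal when the jump is drawn from a prior.

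**Lemma 6 (From overlaps to localization)** *Let $0<\eta\le1/2-\rho$. Let $\pi$ be a prior on $S$ with bounded support, and set $\Theta_1=-\Theta_0=\sigma S/(2\sqrt n)$.*

- *In MR, let $\kappa$ be such that the Gram matrix of $\lfloor(1+\eta)n\rfloor$ independent covariates is $\preceq4\kappa nI$ with probability at least $0.99$.*
- *In CS, let $\kappa=1$, and suppose that $\|S\|_F$ is constant under $\pi$ and at most $2\sqrt n$.*

*For independent $S,\bar S\sim\pi$, put $\Lambda=\log(1+\mathbb Ee^{\kappa\langle S,\bar S\rangle})$. Every estimator $\widetilde\tau$ satisfies*

$$
\sup_{S\in\operatorname{supp}\pi,\ |\tau^\star-1/2|\le\eta}\mathbb E|\widetilde\tau-\tau^\star|\ \ge\ c\eta\Big(\frac1{1+\Lambda}+\frac1n\Big).
$$

The second lemma supplies a prior with any prescribed spectrum.

**Lemma 7 (A prior with given singular values)** *For every $S_0$ there is a prior on the matrices with the same singular values as $S_0$ such that $\log\mathbb Ee^{\langle S,\bar S\rangle}\le36\,\mathcal J(3S_0)$.*

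**Theorem 8 (Minimax lower bound)** *Fix $S_0\in\mathbb R^{m_1\times m_2}$, with $\|S_0\|_F\le2\sqrt n$ in CS. Let $\mathcal P(S_0)$ consist of the models with $\tau^\star\in\mathbb T$ and $\Theta_1=-\Theta_0$ in which $S$ has the singular values of $S_0$. Then*

$$
\inf_{\widetilde\tau}\sup_{\mathcal P(S_0)}\mathbb E|\widetilde\tau-\tau^\star|\ge c\Big(\frac1{1+\mathcal J(CS_0)}+\frac1n\Big).
$$

Thus knowledge of all the singular values cannot improve Theorem 3, apart from constant factors in the error and in the size of the jump.

### 3.2 The exact threshold for low-rank jumps

The constant factor in the size of the jump matters, because $\mathcal J$ is discontinuous. We now remove it for rank classes. This requires a version of the spectral transition that is uniform in the rank, the aspect ratio and the individual singular values.

**Lemma 9 (Overlap above the spectral threshold)** *For $\epsilon\in(0,1)$ there are $c_\epsilon,C_\epsilon>0$ with the following property. Let $1\le r\le c_\epsilon m$. Let $S\in\mathbb R^{m\times M}$ have rank at most $r$ and satisfy $\|S\|_F^2\ge(1+\epsilon)r\sqrt{mM}$. Let $Z$ be a standard Gaussian matrix, and let $P$ project on the top $r$ left singular vectors of $S+Z$. Then $\|PS\|_F\ge c_\epsilon\|S\|_F$ with probability at least $1-C_\epsilon e^{-c_\epsilon m}$.*

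Let $\mathfrak R(r,\mathcal E)$ be the minimax value of $\mathbb E|\widetilde\tau-\tau^\star|$ over all $(\Theta_0,\Theta_1,\tau^\star)$ such that

$$
\tau^\star\in\mathbb T,\qquad\operatorname{rank}(\Delta)\le r,\qquad\tau^\star(1-\tau^\star)E\ge\mathcal E .
$$

**Theorem 10 (Sharp threshold)** *Consider MR with $\Sigma=I$. Fix $\epsilon\in(0,1)$, and allow constants to depend on $\epsilon$. If $n\ge Cm_1$, then for all integers $1\le r\le m$ and all $\mathcal E>0$,*

$$
\mathfrak R(r,\mathcal E)\asymp
\begin{cases}
\psi(\mathcal E,mM),&\mathcal E\le(1-\epsilon)\,r\sqrt{mM},\\[2pt]
\psi(\mathcal E,rM),&\mathcal E\ge(1+\epsilon)\,r\sqrt{mM}.
\end{cases}
$$

*Both rates are attained in polynomial time.*

Below the threshold, the rate is that of a jump with no structure. Above it, the dimension $mM$ is replaced by $rM$. The dimension-free rate $\psi(\mathcal E,0)$ holds from $\mathcal E\asymp rM$ onward, which is a much higher level when $m\ll M$.

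## 4. Conclusion

We have determined the localization error in two trace regression models as a function of the singular values of the jump, and one scan attains it for all spectra. For low-rank jumps in the isotropic Gaussian-noise model, the error changes order at an exactly identified energy. We have not treated the critical window around that energy, change-points that approach the boundary, multiple change-points or dependent observations.

## Appendix A. Key results

### A.1 Upper bounds

**Proof of Theorem 3.** We may assume $J>0$ and $u\le1$. Under $\mathbb P'$, the weight $\widehat A$ depends only on the first two pairs of blocks, so it is independent of the other data used in (4). Lemmas 1 and 2 therefore give (5) with $\gamma=(J/n)\wedge1$.

It remains to pass from indices to thresholds. If $\widehat\tau>\tau^\star+u$, then $\tau^\star+u<1$, and $\widehat k-k^\star$ is at least the number of $t_a$ in $(\tau^\star,\tau^\star+u]$. This number is $\mathrm{Bin}(n,u)$, so it is below $nu/2$ with probability at most $e^{-nu/8}$. The other side is symmetric. Hence (5), for any nonrandom $\gamma\le1$, implies

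$$
\mathbb P(|\widehat\tau-\tau^\star|>u)\le\mathbb P(\Omega^c)+2e^{-nu/8}+Ce^{-cnu\gamma}\le Ce^{-cnu\gamma}. \tag{6}
$$

Integrating over $u\in(0,1)$ gives the bound in expectation. ∎

**Proof of Corollary 4.** Part (i) follows from the first term of (2). For (ii), we have $\sum_jz_j^{q/2}\le r^{1-q/2}E^{q/2}$, so

$$
\sum_{j:\,z_j\le E/(4r)}z_j\le\Big(\frac E{4r}\Big)^{1-q/2}r^{1-q/2}E^{q/2}\le\frac E2 .
$$

If $E\ge4r\sqrt{mM}$, every other $z_j$ enters the sum in (2) and satisfies $z_j/(z_j+M)\ge E/(E+4rM)$. Thus $\mathcal J(S)\ge E^2/\{2(E+4rM)\}$. Apply this argument to $S/(4\sqrt\lambda)$, for which the same $r$ is valid. ∎

**Proof of Remark 5.** Lemma 11 below, with $\zeta=M\wedge n$, shows that both block estimators have operator norm error at most $\lambda_n$ with the stated probability. Let $N=\widehat\Theta_s-\Theta_s$, so that $\|N\|_{\rm op}\le2\lambda_n$. Weyl's inequalities give $\rho_j(\widehat\Theta_s)\le\rho_j(\Theta_s)$ and then $\rho_{2j-1}(N)\le2\rho_j(\Theta_s)$. Therefore $\sum_j\rho_j(N)^q\le4R_q$, and $\sum_j\rho_j(N)^i\le4R_q(2\lambda_n)^{i-q}$ for $i=1,2$. ∎

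### A.2 Lower bounds and the threshold

**Proof of Theorem 8.** Take $\eta=1/2-\rho$ in Lemma 6. By Proposition 13(ii), $\kappa$ can be chosen as a constant. Apply Lemma 7 to $\sqrt\kappa S_0$ and rescale the prior by $\kappa^{-1/2}$. This gives $\Lambda\le\log2+36\mathcal J(3\sqrt\kappa S_0)$. ∎

**Proof of Theorem 10.** A spectrum with $r$ equal nonzero values has $\mathcal J(S)\le2E^2/(E+rM)$. Theorem 8, applied to such a spectrum with $E=\mathcal E/\{\rho(1-\rho)\}$, and Corollary 4(i) give

$$
c\,\psi(\mathcal E,rM)\le\mathfrak R(r,\mathcal E)\le C\psi(\mathcal E,mM).
$$

This proves the theorem when $r>c_0m$, for any fixed $c_0>0$. We assume $r\le c_0m$ from now on. In each part below we first choose a small $\eta$ depending on $\epsilon$ and $\rho$. We then take $c_0$ small and $n/m_1$ large.

*Part I. The lower bound below the threshold.* Let $U\in\mathbb R^{m_1\times r}$ and $V\in\mathbb R^{m_2\times r}$ be independent standard Gaussian matrices. Condition them on the event that all singular values of $U/\sqrt{m_1}$ and $V/\sqrt{m_2}$ lie in $[1-\eta,1+\eta]$. Since $1\le r\le c_0m$, Proposition 13(iii) shows that this event has probability at least $1/2$. Let $\pi$ be the law of

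$$
S=\frac{\nu\,UV^\top}{\sqrt{mM}},\qquad \nu^2=\frac{4\mathcal E}{r(1-\eta)^5}.
$$

The $r$ nonzero singular values of $S$ lie in $[\nu(1-\eta)^2,\nu(1+\eta)^2]$. For $|\tau^\star-1/2|\le\eta\le1/4$ we have $\tau^\star(1-\tau^\star)\ge(1-\eta)/4$. All models in Lemma 6 therefore belong to the class. By Proposition 13(ii) we may take $\kappa=(1+\eta)^2/4$.

For independent standard Gaussian vectors $g,g'$ and $\|F\|_{\rm op}<1$, we have $\mathbb Ee^{g^\top Fg'}=\prod_j\{1-\rho_j(F)^2\}^{-1/2}$. Fix $\bar S$, drop the conditioning on $(U,V)$ at the cost of a factor $2$, and apply this identity to the $r$ pairs of columns. We obtain

$$
\mathbb Ee^{\kappa\langle S,\bar S\rangle}\le2(1-\theta)^{-r^2/2},\qquad
\theta=\frac{(1+\eta)^8}{(1-\eta)^{10}}\cdot\frac{\mathcal E^2}{r^2mM}\le1-\epsilon,
$$

where the last inequality holds for small $\eta$. Hence $\Lambda\le\log3+r^2\theta/(2\epsilon)\le\log 3+C\mathcal E^2/(mM)$. Since $\mathcal E\le mM$, Lemma 6 yields $\mathfrak R\ge c\psi(\mathcal E,mM)$.

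*Part II. The upper bound above the threshold.* By Corollary 4(ii), we need only treat $(1+\epsilon)r\sqrt{mM}\le\mathcal E\le Cr\sqrt{mM}$.

Before ordering the data, reserve $n'=\lceil\eta n\rceil$ observations. For each $\tau$ in the grid $\{\rho,\rho+\eta,\rho+2\eta,\dots\}\cap\mathbb T$, split the other observations at $\tau$. Let $K_\pm$ and $\widehat\Theta_\pm$ be the Gram matrices and least-squares estimators on the two sides, and set

$$
T_\tau=\sigma^{-1}(K_-^{-1}+K_+^{-1})^{-1/2}(\widehat\Theta_+-\widehat\Theta_-).
$$

Put $T_\tau=0$ if an inverse does not exist. Let $P_\tau$ project on the top $r$ singular vectors of $T_\tau$ on the shorter side. Let $P$ project on the sum of the ranges of all the $P_\tau$, so that $\operatorname{rank}(P)\le2r/\eta$. The estimator is the scan (4), run on the reserved sample with weight $P$.

Consider the largest grid point $\tau\le\tau^\star$. Let $K_0$ be the Gram matrix of the unreserved observations in $(\tau,\tau^\star]$. Given the covariates and thresholds, $T_\tau=NS+Z$, where $Z$ is standard Gaussian and

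$$
N=n^{-1/2}(K_-^{-1}+K_+^{-1})^{-1/2}(I-K_+^{-1}K_0).
$$

By binomial concentration and Proposition 13(ii), with probability at least $1-Ce^{-cn}$ the matrices $K_-/n$, $K_+/n$ and $K_0/n$ are within $5\eta$ in operator norm of $\tau^\star I$, $(1-\tau^\star)I$ and $0$. On that event,

$$
\big\|N-\sqrt{\tau^\star(1-\tau^\star)}\,I\big\|_{\rm op}\le C_\rho\eta,
$$

where $C_\rho$ depends only on $\rho$. For small $\eta$ we get $\|NS\|_F^2\ge(1+\epsilon/2)r\sqrt{mM}$. Lemma 9 then gives $\|P_\tau[NS]\|_F\ge c_{\epsilon/2}\|NS\|_F$ with probability at least $1-Ce^{-cm}$. Taking $\eta$ small relative to $c_{\epsilon/2}$, we conclude that

$$
\|P[S]\|_F^2\ge\|P_\tau[S]\|_F^2\ge cE .
$$

Condition on such a $P$. The scan is unchanged if we use $A=\theta P$ with $\theta=E/(E+rM)$. On the reserved sample the normalized jump is $\sqrt{n'/n}\,S$. Taking $S''=0$ in the definition of $v$, we find

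$$
\delta(A)\ge c\theta E,\qquad v(A)\le\theta E+C\theta^2rM+\theta^2E\le C\theta E .
$$

Lemma 2 and (6) bound the risk by $C\{1/n+1/E+rM/E^2+e^{-cm}\}$. Finally, $E\ge\mathcal E$ and $e^{-cm}\le C/(rm)\le CrM/\mathcal E^2$. ∎

## Appendix B. Technical details

Call a random matrix $W$ *regular* if, for all fixed $F$ and all $\zeta\ge0$,

$$
\mathbb P'\Big\{|\langle F,W\rangle|>C\|F\|_F\Big(\sqrt\zeta+\frac{\zeta}{\sqrt{n+M}}\Big)\Big\}\le2e^{-\zeta}. \tag{7}
$$

Let $I$ be a block from the first four pairs, lying in segment $s\in\{0,1\}$. Then $\sqrt n(\widehat\Theta_I-\Theta_s)/\sigma$ is regular. In MR it equals $(\sqrt n/\sigma)K_I^{-1}\sum_{a\in I}x_aw_a^\top$, which is $\mathrm{SG}(n\|K_I^{-1}\|_{\rm op})$ and hence $\mathrm{SG}(C)$. In CS, the variable $y_a\langle X_a,F\rangle$ has mean $\langle\Theta_s,F\rangle$ and $\psi_1$-norm at most $C\sigma\|F\|_F$, so (7) follows from Bernstein's inequality and $n\ge M$.

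Consequently the errors $W_i=D_i-S$ are independent and regular under $\mathbb P'$. In MR they are $\mathrm{SG}(C)$.

**Lemma 11** *Let $W$ be a regular $d_1\times d_2$ matrix with $d_1,d_2\le M$, and let $1\le\zeta\le n$. With probability at least $1-2e^{-\zeta}$, we can write $W=W'+W''$ with $\|W'\|_{\rm op}\le C\sqrt{d_1+d_2}$ and $\|W''\|_F\le C\sqrt\zeta$.*

**Proof** Let $d=d_1+d_2$ and $k=\lceil\zeta/d\rceil$. The quantity $\{\sum_{j\le k}\rho_j(W)^2\}^{1/2}$ is the supremum of $\langle F,W\rangle$ over matrices of rank at most $k$ and unit Frobenius norm. It is at most twice the maximum over a $1/4$-net. Indeed, an approximation error has rank at most $2k$, so it splits into two matrices of rank at most $k$ and norm at most $1/4$.

Apply (7) at level $Ckd\le C(n+M)$ to the net of Proposition 14(ii). A union bound gives $\sum_{j\le k}\rho_j(W)^2\le Ckd$ with probability at least $1-2e^{-kd}$. Let $W''$ consist of the first $k-1$ terms of the singular value decomposition. Then $\|W'\|_{\rm op}^2=\rho_k(W)^2\le Cd$. If $k=1$ then $W''=0$, and otherwise $\|W''\|_F^2\le Ckd\le2C\zeta$. ∎

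For $\alpha\in[0,1]$ and $1\ge b_1\ge\dots\ge b_m\ge0$, put

$$
\Psi(\alpha,b)=\alpha E+\sum_jb_jz_j,\qquad
p(\alpha,b)=mM\alpha^2+M\|b\|_2^2+\sqrt{mM}\,\|b\|_1 .
$$

**Lemma 12** *Let $1\le\zeta\le n$. With $\mathbb P'$-probability at least $1-Ce^{-\zeta}$, for all such $(\alpha,b)$ and all $F\in\mathbb R^{m\times m}$ with $\rho_j(F)\le b_j$ for every $j$,*

$$
\alpha|\operatorname{tr}(\widehat G-G)|+|\langle F,\widehat G-G\rangle|\le C\big\{\sqrt{(p+\zeta)\Psi}+p+\zeta\big\}.
$$

*The constants do not depend on $\lambda$.*

**Proof** After transposing, we may assume $m_1\le m_2$. We have $D_1D_2^\top-G=W_1D_2^\top+SW_2^\top$. Choose $V_0,V_2\in\mathbb R^{M\times m}$ with orthonormal columns whose ranges contain the row spaces of $S$ and $D_2$, respectively. The $m\times m$ matrices $W_2V_0$ and $W_1V_2$ are regular, the latter conditionally on $W_2$. Apply Lemma 11 to these two matrices and to $W_2$.

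For the trace, apply (7) to $\langle D_2,W_1\rangle$ and $\langle S,W_2\rangle$. Since $\|W_2\|_F\le C(\sqrt{mM}+\sqrt\zeta)$,

$$
\alpha|\operatorname{tr}(\widehat G-G)|\le C\alpha\sqrt\zeta\,\big(\sqrt E+\sqrt{mM}+\sqrt\zeta\big)\le C\big(\sqrt{\zeta\Psi}+\sqrt{\zeta p}+\zeta\big).
$$

For the other term, write

$$
\langle F,D_1D_2^\top-G\rangle=\langle FD_2V_2,W_1V_2\rangle+\langle F^\top SV_0,W_2V_0\rangle .
$$

Its absolute value is at most $C\sum_N(\sqrt m\|N\|_*+\sqrt\zeta\|N\|_F)$, where the sum runs over $N\in\{FS,F^\top S,FW_2\}$. For the first two choices, Proposition 14(i) gives

$$
\|N\|_*\le\sum_jb_j\sqrt{z_j}\le\sqrt{\|b\|_1\Psi},\qquad\|N\|_F^2\le\Psi .
$$

For the third, the decomposition of $W_2$ gives

$$
\|FW_2\|_*\le C(\sqrt M\|b\|_1+\sqrt\zeta\|b\|_2),\qquad\|FW_2\|_F\le C(\sqrt M\|b\|_2+\sqrt\zeta).
$$

Now use $m\|b\|_1\le\sqrt{mM}\|b\|_1\le p$ and $m\|b\|_2^2\le M\|b\|_2^2\le p$. Averaging the bounds for $F$ and $F^\top$ accounts for the symmetrization in $\widehat G$. ∎

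**Proof of Lemma 1.** Let $\eta=\underline\sigma^2/(16\overline\sigma^2)\le1/16$. The bound in Lemma 12 is at most $\eta\Psi+C_2(p+\zeta)$, where $C_2\ge1$ does not depend on $\lambda$. Take $\lambda_0=C_2/\eta$ and $\zeta=(\eta J/C_2)\wedge n$. If $\zeta<1$, the claim is vacuous for large $C$. Otherwise we work on the event of Lemma 12, where its left-hand side is at most

$$
e(\alpha,b)=\eta\{\Psi(\alpha,b)+\lambda p(\alpha,b)+J\}.
$$

*Step 1. A basic inequality.* Put $\widehat\Psi(\alpha,b)=\alpha\operatorname{tr}\widehat G+\sum_jb_j\widehat g_j$. The sums $\sum_jb_j\widehat g_j$ and $\sum_jb_jz_j$ are the maxima of $\langle B,\widehat G\rangle$ and $\langle B,G\rangle$ over symmetric $B$ with eigenvalues $b$. Hence these sums differ by at most $e$, and also $|\widehat\Psi-\Psi|\le e$. Moreover, $(\widehat\alpha,\widehat b)$ maximizes $\widehat\Psi-\lambda p$. We compare it with

$$
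\alpha^\circ=\frac E{16\lambda(E+mM)},\qquad b_j^\circ=\frac{z_j\,\mathbf 1\{z_j>16\lambda\sqrt{mM}\}}{16\lambda(z_j+M)} .
$$

A termwise comparison shows that $\lambda p^\circ\le\Psi^\circ/8$ and $\Psi^\circ\ge J$ at this point. From now on, $\Psi,p,e$ denote the values at $(\widehat\alpha,\widehat b)$. Optimality gives

$$
(1+\eta)\Psi-(1-\eta)\lambda p+\eta J\ \ge\ (1-\eta)\Psi^\circ-(1+\eta)\lambda p^\circ-\eta J\ \ge\ J/2 .
$$

It follows that

$$
\lambda p+J\le3\Psi,\qquad e\le4\eta\Psi. \tag{8}
$$

*Step 2. The jump.* Suppose $m_1\le m_2$, so that $\delta(\widehat A)=\operatorname{tr}(\Sigma\widehat AG)$. The closed form of $\widehat B$ shows that $\widehat B\widehat G\succeq0$. Also $\rho_j(\Sigma\widehat B)\le\overline\sigma^2\widehat b_j$. Therefore

$$
\begin{aligned}
\operatorname{tr}(\Sigma\widehat AG)
&=\widehat\alpha\operatorname{tr}(\Sigma G)+\operatorname{tr}(\Sigma\widehat B\widehat G)-\operatorname{tr}\{\Sigma\widehat B(\widehat G-G)\}\\
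&\ge\underline\sigma^2\Big(\widehat\alpha E+\sum_j\widehat b_j\widehat g_j\Big)-\overline\sigma^2e\ \ge\ \underline\sigma^2\Psi-2\overline\sigma^2e .
\end{aligned}
$$

If $m_1>m_2$, then $\delta(\widehat A)=\operatorname{tr}(\widehat AS^\top\Sigma S)\ge\underline\sigma^2\operatorname{tr}(\widehat AG)$. The same calculation, with $I$ in place of $\Sigma$, gives $\operatorname{tr}(\widehat AG)\ge\Psi-2e$. In both cases (8) yields $\delta(\widehat A)\ge\underline\sigma^2\Psi/2\ge\underline\sigma^2J/6$.

*Step 3. The fluctuations.* The first term of $v(\widehat A)$ equals $\Psi$, and $M\|\widehat A\|_F^2\le2p\le6\Psi$. Let $S'$ contain the singular components of $S$ with $z_j>16\lambda M$. Each of them contributes at least $z_j/(32\lambda)$ to $J$. Thus $\|S'\|_F^2\le32\lambda J$, while $\|S-S'\|_{\rm op}^2\le16\lambda M$. By (8), $v(\widehat A)\le C\Psi\le C\delta(\widehat A)$. ∎

**Proof of Lemma 2.** Write $\delta=\delta(A)$. We may assume $n\gamma\ge1$. Proposition 14(i) gives

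$$
\|A[S]\|_F^2+\|A[S]S^\top\|_*\le3v(A)\le C\delta. \tag{9}
$$

Apply Lemma 11 to $W_3$ with $\zeta=n\gamma\le\delta$. Outside an event of probability $2e^{-n\gamma}$,

$$
\|H\|_F\le\|A[S]\|_F+C\big(\sqrt M\|A\|_F+\sqrt\zeta\big)\le C\sqrt\delta. \tag{10}
$$

*Step 1. Sums over a fixed set.* Let $\eta=1/270$. Put $\mu_0=0$ in MR and $\mu_0=\sqrt n\langle H,\Theta_0\rangle/\sigma$ in CS, and let $\mu_1=\mu_0+\delta$. Let $I$ be a set of $h$ indices in segment $s$, disjoint from the first four pairs of blocks. We claim that

$$
\mathbb P'\Big(\Big|\sum_{a\in I}(\xi_a-\mu_s)\Big|>\eta h\delta\Big)\le Ce^{-ch\gamma}. \tag{11}
$$

In CS, given $H$, the scores are i.i.d. with mean $\mu_s+s\langle A[S],W_3\rangle$. On (10), their $\psi_1$-norm is at most $C\sqrt{n\delta}$. By (9) and (7) with $\zeta=cn\gamma$, we have $|\langle A[S],W_3\rangle|\le\eta\delta/2$ outside probability $2e^{-cn\gamma}$. Bernstein's inequality now gives (11).

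In MR, let $\widetilde W=\sqrt n(\widetilde\Theta-\Theta_0)/\sigma$, and let $X_I$ have rows $x_a^\top$, $a\in I$. Then

$$
\sum_{a\in I}\xi_a=\frac{\sqrt n}\sigma\sum_{a\in I}\langle H^\top x_a,w_a\rangle-\langle K_IH,\widetilde W\rangle+s\langle A[K_IS],W_3\rangle+s\sum_{a\in I}x_a^\top A[S]S^\top x_a. \tag{12}
$$

By Proposition 13, $\|X_I\|_{\rm op}^2\le Cn$ outside probability $Ce^{-n}$. Also, for each $N$ independent of $X_I$, we have $\|X_IN\|_F^2\le Ch\|N\|_F^2$ outside probability $2e^{-h}$. Together with (10), this gives

$$
n\|X_IH\|_F^2+\|K_IH\|_F^2\le Cnh\delta .
$$

The same bound holds for $\|A[K_IS]\|_F^2$. If $m_1>m_2$, use $\|K_ISA\|_F\le\|X_I\|_{\rm op}\|X_ISA\|_F$ and (9). If $m_1\le m_2$, use the decomposition that attains the minimum in $v(A)$ and the inequality

$$
\|AK_IS\|_F\le\|X_I\|_{\rm op}\big(\|A\|_{\rm op}\|X_IS'\|_F+\|X_IA\|_F\|S''\|_{\rm op}\big).
$$

Each of the first three terms of (12) is a linear form in a sub-Gaussian array that is independent of its coefficients. When the corresponding bound above holds, the term is conditionally $\mathrm{SG}(Cnh\delta)$. Its absolute value then exceeds $\eta h\delta/4$ with probability at most $2e^{-ch\delta/n}$.

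The summands $x_a^\top A[S]S^\top x_a$ of the fourth term have mean $\delta$, and their $\psi_1$-norm is at most $C\delta$ by (9). Their sum is within $\eta h\delta/4$ of $h\delta$ outside probability $2e^{-ch}$. All the exceptional probabilities are at most $Ce^{-ch\gamma}$, which proves (11).

*Step 2. The minimizer.* By (11) for $\mathcal L_5$ and $\mathcal R_5$, we have $|\widehat\mu-\mu_0-\delta/2|\le\delta/4$ outside probability $Ce^{-cn\gamma}$. Suppose that this holds and that $g\le\widehat k-k^\star<2g$ for an integer $g\ge1$. Minimality in (4) gives

$$
\sum_{k^\star<a\le\widehat k}(\xi_a-\mu_1)\le-g\delta/4 .
$$

Let $g'=(2g)\wedge(n-5\ell-k^\star)$, which then lies in $[g,2g]$. It follows that

$$
\max_{j\le g'}\Big|\sum_{k^\star<a\le k^\star+j}(\xi_a-\mu_1)\Big|>g'\delta/9 .
$$

The summands are i.i.d. given $(H,\widetilde\Theta)$. Apply Proposition 15 conditionally, take expectations, and use (11). The last event has probability at most $Ce^{-cg\gamma}$.

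Summing over $g=2^i\lceil h\rceil$, $i\ge0$, gives $Ce^{-ch\gamma}$ when $h\gamma\ge1$. When $h\gamma<1$, (5) is trivial. The case $\widehat k<k^\star$ is symmetric. ∎

**Proof of Lemma 6.** We compare the two mixtures over $S\sim\pi$ with $\tau^\star=1/2\pm u$. If their total variation distance is at most $1/2$, every estimator has maximal risk at least $u/2$.

The mixtures differ only in the window $(1/2-u,1/2+u]$. The number $h$ of observations in this window has mean $2un$. For $u=\eta/(4n)$ the window is empty with probability at least $1/2$, which gives the term $1/n$.

For the other term, take $L=\lceil50(1+\Lambda)\rceil$ and $u=\eta/(40L)$. By Markov's inequality, $Lh\le\eta n$ with probability at least $0.95$. Condition on thresholds with this property, and fix one of the two hypotheses.

Let $Y_0$ be the data outside the window and $Y_1$ the data inside it. Add $Y_2,\dots,Y_L$, which are independent copies of $Y_1$ given $S$. There are at most $(1+\eta)n$ observations in total. Define a product reference law $\mathsf Q=\bigotimes_{l=0}^L\mathsf Q_l$ as follows.

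- In MR, condition also on all covariates, and let the responses be $N(0,\sigma^2I)$.
- In CS, let $X_a$ be standard Gaussian and let $y_a\sim N(0,\nu^2)$ be independent of it, where $\nu^2=\sigma^2+\|\Theta_1\|_F^2$.

Let $\mathsf P$ be the mixture law of $(Y_0,\dots,Y_L)$. Write $\mathsf P_0$ and $\mathsf P_{0l}$ for the laws of $Y_0$ and $(Y_0,Y_l)$. Then

$$
\sum_{l=1}^L\mathrm{KL}(\mathsf P_{0l}\,\|\,\mathsf P_0\otimes\mathsf Q_l)\le\mathrm{KL}(\mathsf P\,\|\,\mathsf Q)\le\log\mathbb E_{\mathsf Q}\Big(\frac{d\mathsf P}{d\mathsf Q}\Big)^2. \tag{13}
$$

The first inequality follows from the chain rule and convexity: conditioning $Y_l$ on $Y_0$ alone, rather than on $Y_0,\dots,Y_{l-1}$, can only reduce its mean divergence from $\mathsf Q_l$. The second is Jensen's inequality. We next bound the right-hand side by $\Lambda$.

In MR the second moment is $\mathbb E\exp\{\langle KS,\bar S\rangle/(4n)\}$, where $K$ is the Gram matrix of all covariates. For each $j$,

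$$
\mathbb E\langle KS,\bar S\rangle^j=\big\langle K^{\otimes j}\,\mathbb ES^{\otimes j},\ \mathbb ES^{\otimes j}\big\rangle,
$$

which is monotone in $K\succeq0$. So the second moment is at most $\mathbb Ee^{\kappa\langle S,\bar S\rangle}$ whenever $K\preceq4\kappa nI$. This event has probability at least $0.99$.

In CS, let $\mathrm{He}_j$ be the orthonormal Hermite polynomials. By Mehler's formula, the likelihood ratio of one observation with coefficient $\Theta$ is

$$
\sum_{j\ge0}\Big(\frac{\|\Theta\|_F}\nu\Big)^j\,\mathrm{He}_j\Big(\frac y\nu\Big)\,\mathrm{He}_j\Big(\frac{\langle X,\Theta\rangle}{\|\Theta\|_F}\Big).
$$

The inner product of two such ratios is $(1-\omega)^{-1}$, where $\omega=\langle\Theta,\bar\Theta\rangle/\nu^2=\sigma^2\langle S,\bar S\rangle/(4n\nu^2)$ and $|\omega|\le1/2$. The product over at most $2n$ observations is at most $1$ if $\omega\le0$. Otherwise it is at most $e^{4n\omega}\le e^{\langle S,\bar S\rangle}$. The second moment is again at most $e^\Lambda$.

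Let $d_l$ be the total variation distance between $\mathsf P_{0l}$ and $\mathsf P_0\otimes\mathsf Q_l$. By (13) and Pinsker's inequality, $L^{-1}\sum_ld_l\le\sqrt{\Lambda/(2L)}\le0.1$, except on a covariate event of probability at most $0.01$ in MR. The $d_l$ are identically distributed, so $\mathbb Ed_1\le0.11$.

The law $\mathsf P_0\otimes\mathsf Q_1$ is the same under both hypotheses. The distance between the two original mixtures is therefore at most $0.05+2(0.11)<1/2$. ∎

**Proof of Lemma 7.** Assume $m_1\le m_2$, and let $z_j$ and $E$ refer to $S_0$. Let $k=\#\{j:z_j>\sqrt{mM}/9\}$ and $\Xi=\operatorname{diag}(\sqrt{z_{k+1}},\dots,\sqrt{z_m})$. Let $(v_1,\dots,v_k,V)$ be the first $m$ columns of a Haar orthogonal matrix of order $M$. Let $O$ be an independent Haar matrix of order $m-k$.

Define $S$ to have rows $\sqrt{z_j}\,v_j^\top$ for $j\le k$, followed by the block $O\Xi V^\top$. It has the required singular values, and

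$$
\langle S,\bar S\rangle=\sum_{j\le k}z_j\langle v_j,\bar v_j\rangle+\langle V,\ \bar V\Xi\bar O^\top O\Xi\rangle .
$$

Bound each term with $z_j>M$ by $z_j$, and integrate the rest over $(v_1,\dots,v_k,V)$ using Proposition 16. Since $\bar O^\top O$ is Haar,

$$
\mathbb Ee^{\langle S,\bar S\rangle}\le e^{3\Upsilon/2}\;\mathbb E\exp\Big(\frac{3\|\Xi O\Xi\|_F^2}{2M}\Big),\qquad \Upsilon=\sum_{j\le k}\Big(z_j\wedge\frac{z_j^2}M\Big). \tag{14}
$$

The number $\Upsilon$ is at most twice the second term of $\mathcal J(3S_0)$.

If $k>m/2$, Proposition 14(i) gives $\|\Xi O\Xi\|_F^2/M\le\sum_{j>k}z_j^2/M\le\Upsilon$, and the claim follows.

If $k\le m/2$, introduce an independent standard Gaussian matrix $Z$. The last expectation in (14) equals $\mathbb E\exp(\sqrt{3/M}\,\langle\Xi Z\Xi,O\rangle)$. By Proposition 16, it is at most

$$
\mathbb E\exp\Big(\frac{9\|\Xi Z\Xi\|_F^2}{mM}\Big)=\prod_{i,j>k}\Big(1-\frac{18z_iz_j}{mM}\Big)^{-1/2}\le\exp\Big(\frac{18E_1^2}{mM}\Big),\qquad E_1=\sum_{j>k}z_j .
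$$

Here we used $18z_iz_j/(mM)\le2/9$. Since $E_1\le E\wedge mM$, we have $E_1^2/(mM)\le2E^2/(E+mM)$. Combining this with (14) completes the proof. ∎

**Proof of Lemma 9.** Write $T=S+Z$ and $E=\|S\|_F^2$. We bound $\|PT\|_F^2$ from both sides. The lower bound uses a block form of the bidiagonalization of Golub and Kahan (1965); see Bloemendal and Virág (2016) for such reductions in spiked models.

*Step 1. A test vector.* Let $\theta=1-\epsilon/2$, and let $f\in\mathbb R^L$ be the unit vector with $f_l\propto\theta^l$ and $f_l>0$. Put $f_{L+1}=0$ and $\omega=\sum_lf_lf_{l+1}\le1$. As $L\to\infty$,

$$
\beta:=f_1^2-\frac{2(1-\omega)}{1+\epsilon}\longrightarrow(1-\theta)\Big(1+\theta-\frac2{1+\epsilon}\Big)>0 .
$$

Fix $L=L(\epsilon)$ with $\beta>0$, and let $\eta=\beta/30$.

*Step 2. Bidiagonalization.* Choose $U_1\in\mathbb R^{m\times r}$ and $V_0\in\mathbb R^{M\times r}$ with orthonormal columns whose ranges contain the column and row spaces of $S$. Let $\Pi_l$ project on the orthogonal complement of the ranges of $U_1,\dots,U_l$. Let $\Pi'_l$ do the same for $V_1,\dots,V_l$, with $\Pi_0'=I$. These matrices are defined recursively by the polar decompositions

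$$
U_l^\top T\,\Pi'_{l-1}=A_lV_l^\top,\qquad\Pi_lTV_l=U_{l+1}B_l,\qquad A_l,B_l\succeq0 .
$$

By construction, $TV_l=U_lA_l+U_{l+1}B_l$.

After the first step the signal is absent, since $\Pi_1S=0$. Each later step reveals a part of $Z$ orthogonal to all parts revealed before. Given the past, $B_l$ is therefore the polar factor of a standard Gaussian $(m-lr)\times r$ matrix. For $l\ge2$, $A_l$ is the polar factor of a standard Gaussian $r\times(M-(l-1)r)$ matrix.

Put $\underline a=\sqrt M-\eta\sqrt m$ and $\underline b=(1-\eta)\sqrt m$. If $r/m$ is small enough, Proposition 13(iii) shows that with probability at least $1-C_\epsilon e^{-c_\epsilon m}$,

$$
A_l\succeq\underline aI\ \ (2\le l\le L),\qquad B_l\succeq\underline bI\ \ (l\le L),\qquad\|U_1^\top Z(I-V_0V_0^\top)\|_F^2\ge r\underline a^2,
$$

$$
\|U_1^\top ZV_0\|_F\le\eta\sqrt{rm},\qquad\|ZV_0\|_F\le2\sqrt{rm},\qquad\|Z\|_{\rm op}\le\sqrt M+(1+\eta)\sqrt m .
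$$

Since $rm\le E$, these bounds also give $\|A_1\|_F^2=\|U_1^\top T\|_F^2\ge(1-\eta)^2E+r\underline a^2$.

*Step 3. Comparison.* The matrix $Q=\sum_{l=1}^Lf_lV_l$ has $r$ orthonormal columns. Hence

$$
\begin{aligned}
\|PT\|_F^2\ge\|TQ\|_F^2
&=f_1^2\|A_1\|_F^2+\sum_{l=1}^L\|f_lB_l+f_{l+1}A_{l+1}\|_F^2\\
&\ge f_1^2(1-\eta)^2E+r\big(\underline a^2+\underline b^2+2\omega\,\underline a\,\underline b\big)\\
&\ge r(\sqrt M+\sqrt m)^2+(\beta-10\eta)E .
\end{aligned}
$$

The last line uses $r\sqrt{mM}\le E/(1+\epsilon)$. In the other direction,

$$
\begin{aligned}
\|PT\|_F^2&\le r\|Z\|_{\rm op}^2+2\|PS\|_F\|ZV_0\|_F+\|PS\|_F^2\\
&\le r(\sqrt M+\sqrt m)^2+5\eta E+5\sqrt E\,\|PS\|_F .
\end{aligned}
$$

Together these give $\|PS\|_F\ge\beta\sqrt E/10$. ∎

## Appendix C. Several useful facts

**Proposition 13 (Concentration)**

*(i) (Vershynin, 2018, Sections 2.7–2.8.) An average of $h$ i.i.d. variables with $\psi_1$-norm at most $\nu$ differs from its mean by more than $u$ with probability at most $2\exp\{-ch\min(u^2/\nu^2,u/\nu)\}$. The $\psi_1$-norm of a product is at most the product of the sub-Gaussian norms. In particular, the singular value decomposition gives $\|x_a^\top Fx_a\|_{\psi_1}\le C\|F\|_*$.*

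*(ii) (Wainwright, 2019, Theorem 6.5.) If $|I|=h$ and $\zeta\ge0$, then $\|K_I-h\Sigma\|_{\rm op}\le C\{\sqrt{h(m_1+\zeta)}+m_1+\zeta\}$ with probability at least $1-Ce^{-\zeta}$.*

*(iii) (Davidson and Szarek, 2001, Theorem II.13.) For $d_1\ge d_2$, all singular values of a standard Gaussian $d_1\times d_2$ matrix lie within $\sqrt{d_2}+u$ of $\sqrt{d_1}$, with probability at least $1-2e^{-u^2/2}$.*

**Proposition 14 (Singular values and nets)**

*(i) (Horn and Johnson, 1991, Theorem 3.3.14.) For $i=1,2$, we have $\sum_j\rho_j(FN)^i\le\sum_j\rho_j(F)^i\rho_j(N)^i$.*

*(ii) (Candès and Plan, 2011, Lemma 3.1.) The set of $d_1\times d_2$ matrices with rank at most $k$ and unit Frobenius norm has a $1/4$-net, in that norm, with at most $36^{(d_1+d_2+1)k}$ elements.*

**Proposition 15 (Maximal inequality; Montgomery-Smith, 1993)** *The partial sums $T_j$ of i.i.d. random variables satisfy $\mathbb P(\max_{j\le h}|T_j|>u)\le9\,\mathbb P(|T_h|>u/30)$.*

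**Proposition 16 (Haar matrices)** *A Haar orthogonal matrix $O$ of order $d$ is $\mathrm{SG}(3/d)$.*

**Proof** Write a standard Gaussian $d\times d$ matrix as $Z=O|Z|$, where $O$ is Haar and independent of $|Z|=(Z^\top Z)^{1/2}$. By invariance, $\mathbb E|Z|=\mu I$ for some $\mu>0$. We have $\mathbb E\operatorname{tr}|Z|^2=d^2$ and $\mathbb E\operatorname{tr}|Z|^4=d^2(2d+1)$. Hölder's inequality gives $\mu^2\ge d^3/\{d(2d+1)\}\ge d/3$. By Jensen's inequality given $O$,

$$
\mathbb Ee^{\langle F,O\rangle}\le\mathbb Ee^{\langle F,Z\rangle/\mu}\le e^{3\|F\|_F^2/(2d)}.\qquad∎
$$

## References

J. Baik, G. Ben Arous, and S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *The Annals of Probability*, 33, 2005.

G. Ben Arous, D. Z. Huang, and J. Huang. Long random matrices and tensor unfolding. arXiv:2110.10210, 2021.

F. Benaych-Georges and R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. *Journal of Multivariate Analysis*, 111, 2012.

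A. Bloemendal and B. Virág. Limits of spiked random matrices II. *The Annals of Probability*, 44, 2016.

T. T. Cai and A. Zhang. Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *The Annals of Statistics*, 46, 2018.

E. J. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Transactions on Information Theory*, 57, 2011.

H. Cho and H. Li. Covariance scanning for adaptively optimal change point detection in high-dimensional linear models. arXiv:2507.02552, 2025.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1. North-Holland, 2001.

F. Enikeeva, O. Klopp, and M. Rousselot. Change point detection in low-rank VAR processes. arXiv:2305.00311, 2023.

G. Golub and W. Kahan. Calculating the singular values and pseudo-inverse of a matrix. *SIAM Journal on Numerical Analysis*, 2, 1965.

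R. A. Horn and C. R. Johnson. *Topics in Matrix Analysis*. Cambridge University Press, 1991.

Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

S. Lee, M. H. Seo, and Y. Shin. The lasso for high dimensional regression with a possible change point. *Journal of the Royal Statistical Society, Series B*, 78, 2016.

H. Li. Detecting structural changes in high-dimensional multivariate regression models. arXiv:2609.28462, 2026.

X. Luo, C. Xu, H. Xu, C. M. Madrid Padilla, and D. Wang. Optimal detection of general moment changes: Simultaneous mean and covariance change detection and beyond. arXiv:2609.36594, 2026.

S. J. Montgomery-Smith. Comparison of sums of independent identically distributed random vectors. *Probability and Mathematical Statistics*, 14, 1993.

S. Negahban and M. J. Wainwright. Estimation of (near) low-rank matrices with noise and high-dimensional scaling. *The Annals of Statistics*, 39, 2011.

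A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra. Optimality and sub-optimality of PCA I: Spiked random matrix models. *The Annals of Statistics*, 46, 2018.

E. Pilliat, A. Carpentier, and N. Verzelen. Optimal multiple change-point detection for high-dimensional data. arXiv:2011.07818, 2020.

L. Shi, G. Wang, and C. Zou. Low-rank matrix estimation in the presence of change-points. *Journal of Machine Learning Research*, 25(220):1–71, 2024.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

N. Verzelen, M. Fromont, M. Lerasle, and P. Reynaud-Bouret. Optimal change-point detection and localization. *The Annals of Statistics*, 51, 2023.

M. J. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.

D. Wang, Y. Yu, and A. Rinaldo. Optimal change point detection and localization in sparse dynamic networks. *The Annals of Statistics*, 49, 2021.

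R. Wang and X. Shao. Dating the break in high-dimensional data. arXiv:2002.04115, 2020.

T. Wang and R. J. Samworth. High dimensional change point estimation via sparse projection. *Journal of the Royal Statistical Society, Series B*, 80, 2018.

H. Xu, D. Wang, Z. Zhao, and Y. Yu. Change-point inference in high-dimensional regression models under temporal dependence. *The Annals of Statistics*, 52, 2024.
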